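\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\slope}{slope}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{sett}{Setting}
\newtheorem{example}{Example}

\title{Eventual Uniqueness of Nearest Neighbors\\ in Finite-Dimensional Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{keywords:} Nearest Neighbor algorithms, distance ties, geometric measure theory

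\begin{abstract}
We ask whether a Nearest Neighbor algorithm, run on an infinite i.i.d.\ sample from an arbitrary distribution, eventually stops needing its tie-breaking rule. We show that it does, almost surely and at almost every query point, in every normed plane and, in every dimension, for all $\ell_p$ norms and all other norms definable in an o-minimal structure. For definable norms, the probability that ties ever occur at more than $t$ distances is $O(\log t/t)$ uniformly over all distributions, which is optimal up to the logarithm. In contrast, we construct a norm on $\R^3$, arbitrarily close to the Euclidean one, and a distribution for which ties recur forever at most query points.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ points of a metric space, with law $\mu$. A query point $x$ has a \emph{tie} at time $m$ if at least two distinct points of $\{X_1,\ldots,X_m\}$ are closest to $x$. Ties are caused by spheres of positive measure, and any distribution-free analysis of Nearest Neighbor algorithms has to deal with them. They are usually broken by index \citep{D81}, broken at random \citep{DGKL,CG}, or excluded by assumption \citep{GPWW}.

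\citet{CC} showed that the choice of the rule can matter. They proved that $x$ is a Lebesgue point of a bounded function $\eta$ if and only if the value of $\eta$ at the nearest neighbor converges to $\eta(x)$ in $\mathcal L^1$, provided that either the rule has bounded bias or the spheres $S_r(x)$ and open balls $B_r(x)$ satisfy
\begin{equation}\label{e:cc}
\limsup_{r\to0^+}\frac{\mu(S_r(x))}{\mu(B_r(x))}<\infty\;.
\end{equation}
They also gave a distribution on the real line for which a biased rule destroys the equivalence at one point. This suggests a question that precedes the choice of a rule: \emph{at a typical query point, is the rule used infinitely often at all?}

In general metric spaces it can be: \citet{CKP} showed that ties may be ever-present in a compact ultrametric space. They also observed that in $\R^d$ the cone lemma of \citet{Stone} is insensitive to tie-breaking. That lemma bounds the influence of a sample point, but does not say how often ties occur. For a \emph{fixed} $x$, our question is a form of the problem of ties for first place \citep{ESS}, and \citet{Qi} proved that the maximum of an integer-valued sample is almost surely eventually unique exactly when the hazard rates are square summable. What remains is a geometric problem: whether the relative masses of the spheres around $x$ are square summable for \emph{$\mu$-almost every} $x$. We are not aware of earlier work on it, even for the Euclidean norm.

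\paragraph{Our contributions.}
Our main tool is a weak-type bound on the number of heavy spheres around a point, valid for arbitrary probability measures (Theorem~\ref{t:heavy}).

We deduce that for every definable norm on $\R^d$, including all $\ell_p$ and polyhedral norms, the nearest neighbor of almost every point is almost surely unique from some time on. Moreover, the number of distances at which ties ever occur has a distribution-free tail of order at most $\log t/t$ (Theorem~\ref{t:definable}). The order $1/t$ is attained (Example~\ref{ex:tail}).

For an arbitrary norm, eventual uniqueness holds almost everywhere outside a rectifiable set of codimension two (Theorem~\ref{t:codim}). This exception is real: for a nearly Euclidean norm on $\R^3$, ties can recur forever on a set of measure arbitrarily close to one (Theorem~\ref{t:counter}). Hence eventual uniqueness holds almost everywhere for all norms and distributions on $\R^d$ if and only if $d\le2$ (Corollary~\ref{c:iff}).

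As an application, for planar and definable norms, condition~\eqref{e:cc} holds automatically at almost every point, and all tie-breaking rules eventually return the same point there (Corollary~\ref{c:rules}).

\paragraph{Outline of the paper.}
Section~\ref{s:spheres} relates ties to heavy spheres and treats definable norms. Section~\ref{s:beyond} treats arbitrary norms and contains the three-dimensional construction. Section~\ref{s:app} returns to Lebesgue points. A standard covering lemma is proved in Appendix~\ref{s:cover}.

\section{Ties vs Spheres}\label{s:spheres}

In this section we reduce the counting of ties to the counting of spheres that carry a sizable fraction of their ball, and we bound the number of such spheres.

\subsection{Preliminaries and Definitions}

\begin{sett}
Fix a norm $\|\cdot\|$ on $\R^d$ and a Borel probability measure $\mu$, with outer measure $\mu^*$. Let $X,X_1,X_2,\ldots$ be i.i.d.\ with law $\mu$.
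\end{sett}

We write $B_r(x)$, $\bar B_r(x)$, $S_r(x)$ for the open ball, the closed ball and the sphere of $\|\cdot\|$, and $|\cdot|$ for the Euclidean norm. Query points $x$ are always taken in $\supp\mu$, which has full measure. For $r>0$, put
\[
\theta_r(x):=\frac{\mu(S_r(x))}{\mu(\bar B_r(x))}\;,\qquad
\pi_r(x):=\frac{\P\bigl(X_1,X_2\in S_r(x),\ X_1\ne X_2\bigr)}{\mu(\bar B_r(x))^2}\;.
\]
For each $x$, both vanish for all but countably many $r$.

\begin{definition}[Ties]
There is a \emph{tie} at $x$ at time $m$ if $\argmin_{y\in\{X_1,\ldots,X_m\}}\|x-y\|$ has at least two elements. In that case $\min_{i\le m}\|x-X_i\|$ is a \emph{tie distance}. We denote by $T(x)$ the number of tie distances over all times $m$. We say that \emph{ties die out} at $x$ if, almost surely, there is a tie at $x$ for only finitely many $m$.
\end{definition}

As in \citep{CC}, a nearest neighbor is a point and not an index, so repeated draws of one atom do not form a tie. The next lemma adapts the criterion of \citet{Qi} to this convention. Its independence statement is a classical property of discrete records \citep{Sh}.

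\begin{lemma}\label{l:records}
Fix $x$, and let $E_r$ be the event that $r$ is a tie distance. The events $E_r$ are independent, $\pi_r(x)\le\P(E_r)\le\theta_r(x)^2$, and almost surely $T(x)=\sum_{r:\,\theta_r(x)>0}\I_{E_r}$. If $\sum_r\theta_r(x)^2<\infty$, then ties die out at $x$. If $\sum_r\pi_r(x)=\infty$, then almost surely there is a tie at $x$ for infinitely many $m$.
\end{lemma}

\begin{proof}
The event $E_r$ occurs exactly when two distinct points of $S_r(x)$ are drawn before any point of $B_r(x)$. Looking at the first two draws that fall in $\bar B_r(x)$ gives both bounds.

The subsequence of draws falling in $B_r(x)$ is independent of the sequence obtained from $(X_i)$ by replacing those draws with a blank symbol. The former determines all $E_{r'}$ with $r'<r$, and the latter determines $E_r$. Independence follows by induction.

Two independent copies of $\|x-X\|$ can coincide, up to a null event, only at an atom of their law. This gives the formula for $T(x)$. Finally, since $\mu(B_r(x))>0$, each $r>0$ is the nearest neighbor distance for only finitely many $m$, almost surely. So there are finitely many times with a tie if and only if $T(x)<\infty$, and the Borel--Cantelli lemmas conclude the proof.
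\end{proof}

\subsection{Tameness \texorpdfstring{$\implies$}{implies} few heavy spheres}

We will need to count both whole spheres and flat pieces of spheres. The following definition covers the two cases.

\begin{definition}[Tame family]\label{d:tame}
A \emph{patch} is a triple $(x,r,F)$, where $F$ is a closed subset of $S_r(x)$. A family $\cP$ of patches is \emph{$(D,q)$-tame} if each non-empty finite intersection $V$ of its sets $F$ can be given a rank $\rk V\in\{0,\ldots,D-1\}$ so that the following holds. For every non-empty intersection $V$ of at most $D$ such sets and every $x$, at most $q$ radii $r$ admit a patch $(x,r,F)\in\cP$ with
\[
V\cap F\ne\varnothing\qquad\text{and}\qquad\rk(V\cap F)\ge\rk V\;.
\]
We put $\theta^{\cP}_r(x):=\sup\{\mu(F)/\mu(\bar B_r(x)):(x,r,F)\in\cP\}$, with $\sup\varnothing=0$.
\end{definition}

The rank should be thought of as a dimension. The idea of the next proof is to go through heavy patches from the largest radius to the smallest, while each point $y$ keeps track of an intersection of patches containing it. The rank of this intersection can drop at most $D$ times. Patches that cause no drop are few around each center, and a maximal inequality controls their contribution. We first thin the patches at random, in the spirit of \citet{CS}, so that only polynomially many intersections reach any one ball.

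\begin{theorem}\label{t:heavy}
Let $\cP$ be $(D,q)$-tame. There is $C=C(d,D,q)$ such that, for all $\lambda>0$ and all integers $k\ge2$,
\[
\mu^*\bigl\{x:\ \theta_r^{\cP}(x)>\lambda\text{ for at least $k$ radii } r\bigr\}\le\frac{C\log k}{\lambda k}\;.
\]
\end{theorem}

\begin{proof}
Call the set $E$. For each $x\in E$, fix $k$ patches $(x,r,F)\in\cP$ with distinct radii and $\mu(F)>\lambda\mu(\bar B_r(x))$. Let $\beta=\beta(d)$ be the constant of Lemma~\ref{l:cover}.

\emph{Step 1: finitely many centers.}
For $\rho>0$, let $E^\rho$ be the set of $x\in E$ such that $\|x\|\le1/\rho$ and $\mu(\bar B_{r+\rho}(x))\le2\mu(\bar B_r(x))$ for each of the $k$ chosen radii. These sets increase to $E$ as $\rho\downarrow0$, so it suffices to bound $\mu^*(E^\rho)$.

Partition $\bar B_{1/\rho}(0)$ into finitely many Borel sets of diameter at most $\rho$. In each part that meets $E^\rho$, pick a point of $E^\rho$ and give it the $\mu$-mass of that part. This defines a finitely supported measure $\nu$, whose total mass $a$ satisfies $\mu^*(E^\rho)\le a\le1$.

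List the chosen patches of the picked points as $(x_i,r_i,F_i)$, $i=1,\ldots,n$, with non-increasing radii. Each picked point appears $k$ times. Writing $B_i:=\bar B_{r_i}(x_i)$ and $\nu_i:=\nu(\{x_i\})$, we have
\begin{equation}\label{e:nu}
\nu(B_i)\le\mu(\bar B_{r_i+\rho}(x_i))\le2\mu(B_i)\;,\qquad\sum_i\nu_i=ka\;.
\end{equation}

\emph{Step 2: random thinning.}
Let $\xi_i$ be independent Bernoulli variables with parameters $p_i:=\nu_i/(2\mu(B_i))\le1$. Recursively, call $i$ \emph{eligible} if $x_i$ lies in fewer than $2k$ balls $B_l$ with $l<i$ selected, and call $i$ \emph{selected} if it is eligible and $\xi_i=1$. By Markov's inequality and \eqref{e:nu},
\[
\sum_i\nu_i\,\P(i\text{ not eligible})
\le\frac1{2k}\sum_{l}p_l\sum_{i}\nu_i\,\I_{B_l}(x_i)
=\frac12\sum_lp_l\,\nu(B_l)\le\frac{ka}2\;.
\]
The eligibility of $i$ is independent of $\xi_i$, and $p_i\mu(B_i)=\nu_i/2$. Therefore
\begin{equation}\label{e:selected}
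\E\sum_{i\text{ selected}}\mu(F_i)\ge\frac{\lambda ka}4\;,\qquad
\E\sum_{i\text{ selected}}\mu(B_i)\le\frac k2\;.
\end{equation}
By Lemma~\ref{l:cover}, each $B_i$ meets at most $2\beta k$ selected balls of smaller index.

\emph{Step 3: chains.}
For an increasing tuple $w=(i_1,\ldots,i_s)$ with $1\le s\le D$, let $V_w:=F_{i_1}\cap\dots\cap F_{i_s}$. Call $i$ \emph{stable} for $w$ if $i>i_s$, $V_w\cap F_i\neq\varnothing$ and $\rk(V_w\cap F_i)\ge\rk V_w$. This notion is not random. By tameness, at most $q$ indices with a given center are stable for a given $w$.

The \emph{chain} of a point $y$ starts with the first selected $i$ such that $y\in F_i$, if there is one. Given an initial segment $w$, the next entry is the first later selected $i$ such that $y\in F_i$ and $\rk(V_w\cap F_i)<\rk V_w$, if there is one. Chains have length at most $D$. Let $A_w$ be the Borel set of points whose chain begins with $w$. It is determined by $\xi_1,\ldots,\xi_{i_s}$, and
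\begin{equation}\label{e:cells}
\sum_w\mu(A_w)\le D\;.
\end{equation}
Suppose that $i$ is selected and $y\in F_i$, and let $w$ consist of the entries of the chain of $y$ that are at most $i$. Then either $w$ ends with $i$, or $i$ is stable for $w$. Hence
\begin{equation}\label{e:split}
\sum_{i\text{ selected}}\mu(F_i)\le D+\sum_w\ \sum_{\substack{i\text{ selected}\\ i\text{ stable for }w}}\mu(A_w\cap B_i)\;.
\end{equation}
Put $\tau:=k^{-1}(2\beta k+1)^{-D}$. Call a term of the double sum \emph{light} if it is at most $\tau\mu(B_i)$, and \emph{heavy} otherwise.

\emph{Step 4: light terms.}
If the term indexed by $(w,i)$ is non-zero, all entries of $w$ are selected indices smaller than $i$ whose balls meet $B_i$. For a given $i$ there are at most $(2\beta k+1)^D$ such tuples. By \eqref{e:selected}, the light terms have expected sum at most $1/2$.

\emph{Step 5: heavy terms.}
Fix $w$ and condition on $\xi_1,\ldots,\xi_{i_s}$, so that $A:=A_w$ is fixed. For each picked point $x$, let
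\[
M(x):=\max_{i:\,x_i=x}\frac{\mu(A\cap B_i)}{\mu(B_i)}\le1\;.
\]
Given $u>0$, go through the balls with $\mu(A\cap B_i)>u\mu(B_i)$ in order, keeping a ball when its center lies in no previously kept ball. The kept balls cover $\{M>u\}$ and, by Lemma~\ref{l:cover}, overlap at most $\beta$ times. Thus \eqref{e:nu} gives $\nu(M>u)\le2\beta\mu(A)/u$.

Each $i>i_s$ is selected with conditional probability at most $p_i$. So the conditional expectation of the sum of the heavy terms belonging to $w$ is at most
\[
\frac q2\int_{\{M>\tau\}}M\,\mathrm d\nu
=\frac q2\Bigl(\tau\,\nu(M>\tau)+\int_\tau^1\nu(M>u)\,\mathrm du\Bigr)
\le q\beta\mu(A)\Bigl(1+\log\frac1\tau\Bigr)\;.
\]
Take expectations and sum over $w$ using \eqref{e:cells}. Together with \eqref{e:selected} and \eqref{e:split}, this yields
\[
\frac{\lambda ka}{4}\le D+\frac12+q\beta D\bigl(1+\log k+D\log(2\beta k+1)\bigr)\;.
\]
Since $\mu^*(E^\rho)\le a$, the theorem follows.
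\end{proof}

\begin{corollary}\label{c:sum}
Let $\cP$ be $(D,q)$-tame. There is $C=C(d,D,q)$ such that
\[
\mu^*\Bigl\{x:\sum_r\theta^{\cP}_r(x)^2>t\Bigr\}\le\frac{C\log t}t\;,\qquad t\ge2\;.
\]
Moreover, for $\mu$-almost every $x$, we have $\sum_r\theta^{\cP}_r(x)^p<\infty$ for all $p>1$.
\end{corollary}

\begin{proof}
We may assume $t\ge7$. Let $n:=\lfloor t/7\rfloor$. By Theorem~\ref{t:heavy}, outside a set of outer measure at most
\[
C\sum_{j\ge1}\frac{\log(2^jn)}{2^{j/4}n}=O\Bigl(\frac{\log t}t\Bigr)\;,
\]
fewer than $2^jn$ radii satisfy $\theta_r^{\cP}(x)>2^{-3j/4}$, for every $j\ge1$. At such points,
$\sum_r\theta_r^{\cP}(x)^2\le\sum_{j\ge1}2^jn\,2^{-3(j-1)/2}\le7n\le t$.

For the second claim, take $k=2^j$ and $\lambda=j^32^{-j}$ in Theorem~\ref{t:heavy}. The resulting bounds are summable in $j$. Hence, for almost every $x$ and all large $j$, fewer than $2^j$ radii satisfy $\theta_r^{\cP}(x)>j^32^{-j}$. It remains to note that $\sum_j2^{j+1}(j^32^{-j})^p<\infty$ for $p>1$.
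\end{proof}

\subsection{A broad class of norms}

In this section we apply the previous estimate to the norms met in practice.

\begin{definition}[Definable norm]
A norm is \emph{definable} if its graph is definable in some o-minimal expansion of the real field.
\end{definition}

This class contains all norms with a semialgebraic unit ball, such as Euclidean, polyhedral, spectral and nuclear norms. Since the real exponential field is o-minimal \citep{Wilkie}, it also contains the $\ell_p$ norms for all $1\le p\le\infty$. We use three standard facts \citep[Chapters~3--4]{vdD}:
\begin{enumerate}
\item a definable function $f\colon V\to\R$, with $V\neq\varnothing$, has only finitely many fibers of dimension $\dim V$;
\item in a definable family, the parameters whose set has a given dimension form a definable set;
\item the members of a definable family of finite sets have bounded cardinality.
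\end{enumerate}

\begin{proposition}\label{p:tame}
For a definable norm, the family of all patches $(x,r,S_r(x))$ is $(d,q)$-tame for some $q$.
\end{proposition}

\begin{proof}
Let $\rk$ be the o-minimal dimension, which is at most $d-1$ on subsets of spheres. The non-empty intersections $V$ of at most $d$ spheres form a definable family, parametrized by centers and radii. By the first fact, applied to $\|\cdot-x\|$, the set $\{r:\dim(V\cap S_r(x))=\dim V\}$ is finite. By the second, these sets form a definable family as $V$ and $x$ vary. The third fact gives $q$.
\end{proof}

\begin{theorem}\label{t:definable}
For every definable norm on $\R^d$ there is a constant $C$ such that, for every distribution $\mu$,
\[
\P\bigl(T(X)>t\bigr)\le\frac{C\log t}t\;,\qquad t\ge2\;.
\]
Moreover, at $\mu$-almost every $x$, ties die out and $\sum_r\theta_r(x)^p<\infty$ for all $p>1$.
\end{theorem}

\begin{proof}
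We may assume $t\ge4$. If $\sum_r\theta_r(x)^2\le t/2$, then by Lemma~\ref{l:records} the mean and the variance of $T(x)$ are at most $t/2$, so $\P(T(x)>t)\le2/t$ by Chebyshev's inequality. By Proposition~\ref{p:tame} and Corollary~\ref{c:sum}, the remaining $x$ have outer measure $O(\log t/t)$. Integrating over $x$ proves the bound. The other claims follow from Corollary~\ref{c:sum} and Lemma~\ref{l:records}.
\end{proof}

The next two examples show that there is little room for improvement.

\begin{example}\label{ex:tail}
For each integer $t\ge2$, we construct a distribution on Euclidean $\R^3$ with $\P(T(X)>t)\ge1/(73t)$.

Let $k:=36t$ and $N:=2^k$, and let $I$ range over the dyadic blocks of $\{1,\ldots,N\}$ with at least two elements. Fix $0=\varphi_0<\varphi_1<\dots<\varphi_N<\pi/2$ and $\psi_I\in(\varphi_{\min I-1},\varphi_{\min I})$, and put
\[
u_p:=(\cos\varphi_p,\sin\varphi_p,0)\;,\qquad v_I:=(\sin\psi_I,-\cos\psi_I,0)\;.
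\]
Then $\langle u_p,v_I\rangle$ is negative if $p\ge\min I$, and positive otherwise. List $1,\ldots,N$, inserting after each integer the blocks that end there, in order of increasing length. If $n(\cdot)$ denotes the position in this list, put $x_p:=-\e^{n(p)}u_p$ and $y_I:=\e^{n(I)}v_I$.

As $\e\to0$, the points listed before $x_p$ are at a distance from $x_p$ much larger than $|x_p|$, while a point $\e^nv$ listed after it is at distance $|x_p|+\e^n(\langle u_p,v\rangle+o(1))$. Thus, for small $\e$ and $p\in I$, the points strictly closer to $x_p$ than $y_I$ are the $x_{p'}$ with $p\le p'\le\max I$ and the $y_{I'}$ with $p\in I'\subsetneq I$. All remaining points other than $y_I$ are strictly farther.

Replace each $y_I$ by the two points $y_I\pm(0,0,\zeta)$, with $\zeta>0$ small enough to preserve these strict inequalities. Give each of them weight $|I|/2$, give each $x_p$ weight $1$, and normalize. The total weight is $(k+1)N$, so $X$ is one of the $x_p$ with probability $1/(k+1)$.

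For each of the $k$ blocks $I\ni p$, the corresponding pair lies on its own sphere around $x_p$, whose closed ball has weight at most $3|I|$. So $\pi_r(x_p)\ge1/18$ for $k$ radii. By Lemma~\ref{l:records}, $T(x_p)$ dominates a binomial variable of mean $2t$, which exceeds $t$ with probability at least $1/2$ by Cantelli's inequality. The claim follows.
\end{example}

We do not know whether the logarithm in Theorem~\ref{t:definable} can be removed.

\begin{example}
The exponent $p=1$ fails already on the line. Take Lebesgue measure on $[0,1]$, add a mass $n^{-2}2^{-n}$ at $j2^{-n}$ for all $n\ge1$ and $1\le j\le2^n$, and normalize. For Lebesgue-almost every $x\in[0,1]$ we have $\sup_r\mu(\bar B_r(x))/r<\infty$. Hence, for some $c_x,c'_x>0$,
\[
\sum_r\theta_r(x)\ge c_x\sum_n\frac1{n^2}\sum_j\frac{2^{-n}}{|x-j2^{-n}|}\ge c_x'\sum_n\frac1n=\infty\;.
\]
\end{example}

\section{Beyond definable norms}\label{s:beyond}

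In this section we determine what survives of Theorem~\ref{t:definable} when nothing is assumed about the norm.

\subsection{Ties die out (outside codimension two)}

For $d\ge2$, call a subset of $\R^d$ \emph{thin} if it is a countable union of Lipschitz images of $\R^{d-2}$. Thin sets are Borel, and for $d=2$ they are the countable sets. We use the following theorem of \citet{Z}: if $g\colon\R^d\to\R$ is convex, the points at which the subdifferential of $g$ contains three non-collinear elements are contained in a thin set.

\begin{theorem}\label{t:codim}
For every norm on $\R^d$, $d\ge2$, and every $\mu$, there is a thin set $R$ such that, at $\mu$-almost every $x\notin R$, ties die out and $\sum_r\theta_r(x)^p<\infty$ for all $p>1$.
\end{theorem}

\begin{proof}
Let $\cP$ consist of the patches $(x,r,F)$ in which $F$ is a \emph{face}, that is, $F=\{y\in\bar B_r(x):\ell(x-y)=r\}$ for some $\ell$ in the dual unit ball. Intersections of faces are convex, and we rank them by dimension. If $V\cap F\neq\varnothing$ and $\dim(V\cap F)=\dim V$, then $V$ lies in the hyperplane $\{\ell(x-\cdot)=r\}$, which misses $B_r(x)$. Hence $r=\operatorname{dist}(x,V)$, and $\cP$ is $(d,1)$-tame. By Corollary~\ref{c:sum} and Lemma~\ref{l:records}, it suffices to find $R$ such that $\theta_r(x)\le2\theta_r^{\cP}(x)$ for almost every $x\notin R$ and all $r$.

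Thin sets are closed under countable unions, so there is a thin set $R$ of maximal measure. Then $\mu(R'\setminus R)=0$ for every thin $R'$. For $v\ne0$, let $\ell_v$ be the subgradient of the norm at $v$ of least Euclidean length. It is a Borel function of $v$, has dual norm $1$, and satisfies $\ell_v(v)=\|v\|$.

Fix $y_1,y_2,y_3$. If $x$ is at the same positive distance from all three, then each $\ell_{x-y_i}$ is a subgradient of $\max_i\|\cdot-y_i\|$ at $x$. So the set of such $x\notin R$ for which these three functionals are non-collinear is $\mu$-null. By Fubini's theorem, almost every $x\notin R$ has the following property: for $\mu^{\otimes3}$-almost all triples on a common sphere around $x$, the three functionals are collinear.

Fix such an $x$, and $r$ with $\mu(S_r(x))>0$. The image of $\mu|_{S_r(x)}$ under $y\mapsto\ell_{x-y}$ has no three non-collinear points in its support, so it is carried by a line. This line meets the dual unit ball in a possibly degenerate segment $[\ell^-,\ell^+]$. For almost every $y\in S_r(x)$,
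\[
r=\ell_{x-y}(x-y)\le\max\{\ell^-(x-y),\ell^+(x-y)\}\le r\;.
\]
Thus two faces carry all the mass of $S_r(x)$, as required.
\end{proof}

\subsection{Ties need not die out in dimension three}

\begin{theorem}\label{t:counter}
For every $\delta\in(0,1)$ there are a norm on $\R^3$ with $|v|\le\|v\|\le(1+\delta)|v|$, a compactly supported distribution $\mu$, and a compact set $K\subset\supp\mu$ with $\mu(K)\ge1-\delta$, such that for every $x\in K$, almost surely, there is a tie at $x$ for infinitely many $m$.
\end{theorem}

The measure consists of a Cantor part and of atoms attached to the nodes of its tree, an architecture borrowed from \citet{Preiss}. The new task is to build the norm. The plan is as follows:
\begin{itemize}
\item the Cantor set $K$ lies on a convex curve in a plane, and the atoms lie just off that plane;
\item in generation $n$, every $x\in K$ sees $J_n$ groups of atoms, each lying on one sphere and carrying a fraction of order $\delta_n$ of its ball;
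\item the atoms of generation $n$ have total mass $2\delta_n$, however large $J_n$ is;
\item different pieces of $K$ see their atoms in different directions, so the Euclidean unit ball can be shaved separately for each piece.
\end{itemize}

Let $\Pi:=\{v\in\R^3:v_3=0\}$ and $\slope(v):=v_2/v_1$. The statement $\slope(v)\in I$ includes the condition $v_1\ne0$. For $x\in\Pi$ and $s\in\R$, the height above the line of slope $s$ through $x$ is the affine function
\[
H_{x,s}(x'):=(x'-x)_2-s\,(x'-x)_1\;,\qquad x'\in\Pi\;.
\]
A linear functional $\ell$ is \emph{$I$-admissible} if $|\ell(v)|\le(1+\delta)|v|$ for all $v$, and $|\ell(v)|\le|v|$ unless $\slope(v)\in I$. A \emph{node} is a pair $(Q,\Lambda)$, where $Q$ is a closed Euclidean ball of positive radius centered in $\Pi$, and $\Lambda\subset[0,1]$ is a compact interval of positive length. The next lemma performs one step of the construction.

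\begin{lemma}\label{l:split}
Let $(Q,\Lambda)$ be a node, $J\ge1$ and $N:=2^{J+1}$. For $1\le p\le N$ and $1\le j\le J$, let $G_{p,j}:=\{p+2^j,\ldots,p+2^{j+1}-1\}$. There are nodes $(Q_p,\Lambda_p)$, open intervals $I_p$, distinct points $y_1,\ldots,y_{2N}\in Q$, and affine functions $\rho_{p,j}\colon\Pi\to\R$ with the following properties.
\begin{enumerate}
\item\label{i:nest} The $Q_p$ are disjoint subsets of $Q$ with at most half its radius, and they contain no $y_a$. The intervals $\Lambda_1,I_1,\ldots,\Lambda_N,I_N$ are disjoint subsets of $\Lambda$, in this order from left to right.
\item\label{i:chord} If $x\in Q_p\cap\Pi$, $x'\in Q_{p'}\cap\Pi$ and $p<p'$, then $(x'-x)_1>0$ and $\slope(x'-x)\in I_p$.
\item\label{i:ball} For $x\in Q_p\cap\Pi$, the numbers $\rho_{p,j}(x)$ are distinct and exceed the diameter of $Q_p$. The closed Euclidean ball of center $x$ and radius $\rho_{p,j}(x)$ lies in $Q$, and it meets $Q_a$ or $\{y_a\}$ only if $p\le a<p+2^{j+1}$.
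\item\label{i:func} Let $x\in Q_p\cap\Pi$, $s\in\Lambda_p$ and $a\in G_{p,j}$. Then $\slope(y_a-x)\in I_p$ and $|y_a-x|\le\rho_{p,j}(x)$. Moreover, some $I_p$-admissible $\ell$ satisfies $\ell(y_a-x)=\rho_{p,j}(x)$ and
\[
|\ell(y_b-x')|\le\rho_{p,j'}(x')
\]
for all $j'$, all $b\in G_{p,j'}$, and all $x'\in Q_p\cap\Pi$ with $H_{x,s}(x')\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate the center of $Q$ to the origin. In the interior of $\Lambda$, choose numbers and non-empty open intervals $s_1,I_1,\ldots,s_N,I_N$, from left to right and at positive distances from each other. Let $u_p\in\Pi$ be a unit vector with positive first coordinate and slope in $I_p$. For small $\e>0$, put
\[
r_a:=\e^{4^a}\;,\qquad z_p:=-r_pu_p\;,\qquad y_a:=(-r_a^3,\,0,\,r_a^2)\;,
\]
so that $r_{a+1}=r_a^4$. Let $L_p$ be the multiple of $v\mapsto v_2-s_pv_1$ with $L_p(u_p)=1$. It is a positive multiple because $\slope(u_p)>s_p$. Define
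\[
\rho_{p,j}(x):=r_p-3r_{p+2^{j+1}}+L_p(x-z_p)-\langle u_p,x-z_p\rangle\;.
\]
We will first fix $\e$, and then take for $Q_p$ a sufficiently small ball around $z_p$ and for $\Lambda_p$ a sufficiently short interval around $s_p$. All asymptotics refer to $\e\to0$.

\emph{Properties \ref{i:nest}--\ref{i:ball}.}
The first is clear, and the second follows from $z_{p'}-z_p=r_p(u_p+o(1))$. For the third, let $b:=p+2^{j+1}$. The Euclidean ball of center $z_p$ and radius $r_p-3r_b>0$ lies in the shell $\{3r_b\le|v|\le2r_p\}$, which lies in the interior of $Q$. The points $z_a$ and $y_a$ have length between $r_a^2$ and $r_a$. This length is less than $3r_b$ if $a\ge b$, and at least $\sqrt{r_p}>2r_p$ if $a<p$. These strict inequalities persist on small balls $Q_p$. Also, the $\rho_{p,j}$ with a given $p$ differ by non-zero constants.

\emph{Property \ref{i:func} at the center.}
Fix $p$ and drop it from $u_p,r_p,z_p,L_p$. Let $c\ge1/\sqrt2$ be the first coordinate of $u$, and let $\kappa:=L(1,0,0)$. From now on $a,b\in\bigcup_jG_{p,j}$. For $a\in G_{p,j}$, write $\rho_a:=\rho_{p,j}$ and $h_a:=3r_{p+2^{j+1}}$. Then $\rho_a(z)=r-h_a$, $h_a\le3r_a^4$ and $r_a=o(r)$.

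Since $y_a-z=r(u+o(1))$, its slope lies in $I_p$. Also $|y_a-z|^2=r^2-2crr_a^3+r_a^4+r_a^6$, whence
\[
|y_a-z|\le r-cr_a^3+r_a^4/r<r-h_a\;.
\]
Define
\[
\ell_a(v):=\langle u,v\rangle+\tfrac32cr_av_3-\alpha_aL(v)\;,\qquad
\alpha_a:=\frac{h_a+cr_a^3/2}{r-\kappa r_a^3}=o(1)\;.
\]
By compactness, $|\langle u,v\rangle|$ is bounded away from $1$ on the unit vectors $v$ for which $\slope(v)\in I_p$ fails. So all functionals near $\langle u,\cdot\rangle$ are $I_p$-admissible, and for small $\e$ so are all functionals near $\ell_a$.

We have $\ell_a(y_b-z)=r(1+o(1))>0$, and expanding gives
\begin{equation}\label{e:slack}
\rho_b(z)-\ell_a(y_b-z)=c\,(r_a-r_b)^2\Bigl(r_b+\frac{r_a}2\Bigr)+(h_a-h_b)+\alpha_a\kappa\,(r_a^3-r_b^3)\;.
\end{equation}
This vanishes for $a=b$. For $a\ne b$, the first term is at least $(c/2-o(1))\max(r_a,r_b)^3$ and the other two are $o(\max(r_a,r_b)^3)$, so \eqref{e:slack} is positive. Fix $\e$ so that all of the above holds and every $\alpha_a<1$.

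\emph{Property \ref{i:func} near the center.}
By the case $a=b$ of \eqref{e:slack}, for all $x'\in\Pi$,
\[
\rho_a(x')-\ell_a(y_a-x')=(1-\alpha_a)L(x'-z)=\gamma_aH_{z,s_p}(x')
\]
for a constant $\gamma_a>0$. Because $y_a\notin\Pi$, the map $\ell\mapsto\ell(y_a-\cdot)$ is an isomorphism from linear functionals on $\R^3$ onto affine functions on $\Pi$. We can therefore define $\ell_{a,x,s}$ by
\begin{equation}\label{e:pencil}
\ell_{a,x,s}(y_a-x')=\rho_a(x')-\gamma_aH_{x,s}(x')\qquad\text{for all }x'\in\Pi\;.
\end{equation}
It depends continuously on $(x,s)$ and equals $\ell_a$ at $(z,s_p)$. Hence, if $Q_p$ and $\Lambda_p$ are small enough, the following open conditions hold for all $x,x'\in Q_p\cap\Pi$ and $s\in\Lambda_p$:
\begin{itemize}
\item $\slope(y_a-x)\in I_p$, $|y_a-x|<\rho_a(x)$, and $\ell_{a,x,s}$ is $I_p$-admissible;
\item $\ell_{a,x,s}(y_b-x')$ is positive for all $b$, and less than $\rho_b(x')$ for $b\ne a$.
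\end{itemize}
For $b=a$, identity \eqref{e:pencil} gives the required inequality when $H_{x,s}(x')\ge0$, with equality at $x'=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:counter}]
For $n\ge0$, let $\delta_n:=\delta2^{-n-2}$, $J_n:=\lceil\delta_n^{-2}\rceil$ and $N_n:=2^{J_n+1}$. Generation $0$ is the Euclidean unit ball with the interval $[0,1]$. Split each node of generation $n$ into $N_n$ children by Lemma~\ref{l:split}, with $J=J_n$. Let $K\subset\Pi$ be the compact set of points lying in a ball of every generation. For $x\in K$, choose a number $s(x)$ common to the nested intervals $\Lambda$ of the nodes containing $x$.

We claim that
\begin{equation}\label{e:convex}
H_{x,s(x)}(x')\ge0\qquad\text{for all }x,x'\in K\;.
\end{equation}
If $x\ne x'$, they lie in distinct children $p$ and $p'$ of some node, and $s(x)\in\Lambda_p$. By properties~\ref{i:nest} and~\ref{i:chord}, the numbers $(x'-x)_1$ and $\slope(x'-x)-s(x)$ are both positive if $p<p'$, and both negative if $p>p'$. Their product is $H_{x,s(x)}(x')$.

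\emph{The norm.}
Let $\mathcal A$ be the set of functionals given by property~\ref{i:func}, over all splittings, all $p$ and $a$, and all $x\in K\cap Q_p$, with $s=s(x)$. Put
\[
\|v\|:=\max\Bigl\{|v|,\ \sup_{\ell\in\mathcal A}|\ell(v)|\Bigr\}\;.
\]
This is a norm between $|\cdot|$ and $(1+\delta)|\cdot|$. We claim that, in every splitting,
\begin{equation}\label{e:exact}
\|y_a-x\|=\rho_{p,j}(x)\qquad\text{for all }x\in K\cap Q_p,\ a\in G_{p,j}\;.
\end{equation}
The functional attached to $(x,a)$ gives the lower bound. For the upper bound, property~\ref{i:func} and \eqref{e:convex} handle the Euclidean norm and all functionals attached to the same child. By property~\ref{i:nest}, the intervals $I$ of all children, in all generations, are pairwise disjoint. Since $\slope(y_a-x)\in I_p$, admissibility gives $|\ell(y_a-x)|\le|y_a-x|$ for every other $\ell\in\mathcal A$. This proves \eqref{e:exact}.

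\emph{The measure.}
Let $w_n:=(N_0\cdots N_{n-1})^{-1}$, with $w_0:=1$. Start from the probability measure on $K$ giving mass $w_n$ to each ball of generation $n$. Add a mass $\delta_nw_{n+1}$ at each point $y_a$ created by splitting a node of generation $n$, and call the result $\tilde\mu$.

Each such splitting adds mass $2\delta_nw_n$, and $\sum_n2\delta_n=\delta$. A ball of generation $n$ contains only atoms created by splitting it or its descendants, so its $\tilde\mu$-mass is at most $2w_n$. The total mass is $1+\delta$. Thus $\mu:=\tilde\mu/(1+\delta)$ satisfies $\mu(K)\ge1-\delta$ and $K\subset\supp\mu$.

\emph{The ties.}
Fix $x\in K$ and $n$, and let $x$ lie in child $p$ of its node of generation $n$. Let $r:=\rho_{p,j}(x)$, with $1\le j\le J_n$. The ball $\bar B_r(x)$ is contained in the Euclidean ball of the same center and radius, so property~\ref{i:ball} gives
\[
\tilde\mu(\bar B_r(x))\le2^{j+1}(2+\delta_n)w_{n+1}\le6\cdot2^jw_{n+1}\;.
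\]
By \eqref{e:exact}, $S_r(x)$ contains $2^j$ atoms of $\tilde\mu$-mass $\delta_nw_{n+1}$. Hence
\[
\pi_r(x)\ge\frac{2^j(2^j-1)\,\delta_n^2}{36\cdot4^j}\ge\frac{\delta_n^2}{72}\;.
\]
By property~\ref{i:ball}, these radii are distinct for distinct pairs $(n,j)$. Therefore $\sum_r\pi_r(x)\ge\sum_nJ_n\delta_n^2/72=\infty$, and Lemma~\ref{l:records} concludes the proof.
\end{proof}

\subsection{Ties always die out \texorpdfstring{$\iff d\le2$}{if and only if d is at most 2}}

Combining the previous results gives the following characterization.

\begin{corollary}\label{c:iff}
For $d\ge1$, the following are equivalent:
\begin{enumerate}
\item for every norm and every distribution $\mu$ on $\R^d$, ties die out at $\mu$-almost every point;
\item for every norm and every distribution $\mu$ on $\R^d$, $\sum_r\theta_r(x)^2<\infty$ at $\mu$-almost every $x$;
\item $d\le2$.
\end{enumerate}
\end{corollary}

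\begin{proof}
Norms on $\R$ are definable. In the plane, the set $R$ of Theorem~\ref{t:codim} is countable, so almost every point of $R$ is an atom, and at an atom $\sum_r\theta_r(x)\le1/\mu(\{x\})$. Thus $3\Rightarrow2$, and $2\Rightarrow1$ by Lemma~\ref{l:records}.

For $d\ge3$, take the norm and the measure of Theorem~\ref{t:counter}. Equip $\R^3\times\R^{d-3}$ with the norm $\max\{\|v\|,|v'|\}$ and with the product of $\mu$ and the uniform law on $[0,1]^{d-3}$. Balls are products, so $\pi_r((x,x'))\ge\pi_r(x)$. Ties therefore recur forever on $K\times[0,1]^{d-3}$, which proves $1\Rightarrow3$.
\end{proof}

\section{Tie-breaking rules and Lebesgue points}\label{s:app}

We now return to the setting of \citet{CC}. A \emph{tie-breaking rule} at $x$ is any sequence of measurable choices $X^x_m\in\argmin_{y\in\{X_1,\ldots,X_m\}}\|x-y\|$. It may depend on the whole sample and on the function being estimated.

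\begin{corollary}\label{c:rules}
Assume that the norm is definable or that $d\le2$. For every $\mu$, at $\mu$-almost every $x$:
\begin{enumerate}
\item almost surely, all tie-breaking rules return the same point for all large $m$; for each fixed $k$, the same is true of the $k$ nearest neighbors, counted with multiplicity;
\item $\mu(S_r(x))/\mu(B_r(x))\to0$ as $r\to0^+$;
\item for every bounded measurable $\eta$ and every tie-breaking rule, $x$ is a Lebesgue point of $\eta$ if and only if $\E|\eta(X_m^x)-\eta(x)|\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{t:definable} and Corollary~\ref{c:iff}, we may assume $\sum_r\theta_r(x)^2<\infty$.

If the $k$ nearest neighbors are ambiguous at some time, then for some $r>0$ the sample has at least two points on $S_r(x)$ and fewer than $k$ in $B_r(x)$. In that case, two of the first $k+1$ draws falling in $\bar B_r(x)$ lie on $S_r(x)$, which has probability at most $\binom{k+1}2\theta_r(x)^2$. As in Lemma~\ref{l:records}, almost surely only finitely many $r$ are involved, each for finitely many $m$. This proves the first claim.

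Square summability gives $\theta_r(x)\to0$ as $r\to0^+$, which is the second claim. In particular \eqref{e:cc} holds, and under \eqref{e:cc} the third claim is \citep[Theorem~5]{CC}.
\end{proof}

The exceptional null set depends only on $\mu$ and on the norm. It cannot be dropped, by \citep[Example~2]{CC}.

\appendix

\section{A Useful Covering Result}\label{s:cover}

The following is a form of the geometric lemma behind the Besicovitch covering theorem (see, e.g., \citealp{FL}). We include its short proof.

\begin{lemma}\label{l:cover}
Let $\beta:=2\cdot17^d$ and let $L\ge1$ be an integer. Let $\bar B_{r_i}(x_i)$, $i=1,\ldots,n$, be balls of a $d$-dimensional normed space with $r_1\ge\dots\ge r_n>0$, such that each center lies in fewer than $L$ of the preceding balls. Then any closed ball of radius $r\ge0$ meets at most $\beta L$ of the balls with $r_i\ge r$. In particular, every point lies in at most $\beta L$ of the balls.
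\end{lemma}

\begin{proof}
Assume that the ball of radius $r$ is centered at $0$. For each ball that meets it and has $r_i\ge r$, put $s_i:=r/r_i\in[0,1]$ and $v_i:=x_i/r_i$, so that $\|v_i\|\le1+s_i\le2$. By a volume comparison, $\bar B_2(0)$ is covered by $17^d$ sets of diameter at most $1/2$. We can thus split these indices into $\beta$ classes within which $\|v_i-v_j\|\le1/2$ and $|s_i-s_j|\le1/2$. If $i<j$ are in the same class, then, using $r_is_i=r_js_j$,
\[
\|x_i-x_j\|\le(r_i-r_j)(1+s_i)+\frac{r_j}2=r_i-\frac{r_j}2+r_j(s_j-s_i)\le r_i\;.
\]
The last center of a class therefore lies in all the other balls of that class, so each class has at most $L$ members.
\end{proof}

\end{document}
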